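# Almost sure strong convergence of Tikhonov dynamics governed by stationary ergodic monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamics $-\dot u(t)\in A(\theta_t\omega)u(t)+\varepsilon(t)u(t)$ in a separable Hilbert space, where the maximal monotone operator is driven by an ergodic flow. The equation is assumed to be well posed, with finite first moments. If the equation with $\varepsilon\equiv0$ has an integrable stationary solution, then $u(t)$ approaches in norm the stationary solution of least mean square. This holds in mean when $\varepsilon$ has bounded variation, tends to $0$ and is not integrable. Among non-increasing parameters, it holds almost surely for all such equations if and only if $\int_0^\infty\varepsilon=\infty$ and $\varepsilon(t)=O(1/t)$. No compactness, mixing or common zero is required. We prove the corresponding convergence theorem for Halpern's iteration with stationary ergodic nonexpansive maps in separable uniformly smooth spaces. There the threshold $O(1/n)$ is sharp even for i.i.d. maps of a bounded subset of $\ell^2$.

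*Keywords:* Maximal monotone operators; Tikhonov regularization; Halpern iteration; pointwise ergodic theorem

## 1. Introduction

This paper concerns the long-run behavior of the Tikhonov dynamics

$$-\dot u(t)\in A(\theta_t\omega)u(t)+\varepsilon(t)u(t).\tag{D}$$

Here $(\theta_t)_{t\in\mathbb R}$ is a jointly measurable, measure-preserving, ergodic flow on a probability space $(\Omega,\mathbb P)$. Each $A(\omega)$ is a maximal monotone operator on a separable real Hilbert space $\mathcal H$, and $\varepsilon(t)\ge0$ is deterministic. The setting covers periodic, almost periodic and stationary random time dependence. The underlying equation is

$$-\dot y(t)\in A(\theta_t\omega)y(t).\tag{I}$$

In general (I) has no rest point. The role of rest points is played by the *stationary solutions* $y(t)=x(\theta_t\omega)$. We write $S$ for the set of those with $\mathbb E|x|<\infty$. There may be many, and they need not attract the other solutions. We ask whether a vanishing Tikhonov term selects one of them, and whether it does so along a single realization of $\omega$.

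When $A$ does not depend on $\omega$ and has a zero, the answer is known. Reich [21] obtained strong convergence to the least-norm zero for non-increasing $\varepsilon(t)\to0$ with $\int_0^\infty\varepsilon=\infty$. Cominetti, Peypouquet and Sorin [9] replaced monotonicity of $\varepsilon$ by bounded variation. They also showed that this hypothesis can be dropped for subdifferentials but not in general. Rates are given in [6]. In discrete time the scheme is Halpern's iteration [14], whose convergence was proved in [24] for Hilbert spaces and in [22,23] for smooth Banach spaces. Periodic sequences of maps with common fixed points are treated in [2].

In the stochastic versions of these methods [12,18,20] the noise is damped, and in stochastic proximal methods [5] it is averaged out by vanishing steps. In both cases the target is a zero of one fixed operator. For randomness that persists, the closest result we know is the random ergodic theorem of Beck and Schwartz [3], which is linear. For nonlinear nonexpansive cocycles, [16] describes the linear drift of orbits, and [15] studies convergence in law for i.i.d. maps in Euclidean space.

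Our main result is a nonlinear pointwise ergodic theorem for (D). In Section 2 we show that $S\neq\emptyset$ as soon as, with positive probability, (I) has a solution that is bounded in time average. In that case $S$ has an element $x^*$ of least mean square, in a sense that needs only first moments. In Section 3 we bound $|u(t)-x^*(\theta_t\omega)|$, up to small terms, by a *linear* ergodic average of a function with arbitrarily small mean. This gives Theorem 7: convergence holds in mean under the hypotheses on $\varepsilon$ of [9, Theorem 9], and almost surely if moreover $\varepsilon$ is non-increasing and $O(1/t)$. Section 4 treats Halpern's iteration and gives an application to Markov chains. Section 5 shows that the bound $O(1/t)$ and the exceptional null set are both unavoidable. In contrast with the autonomous theory, a parameter that decreases too slowly can destroy convergence.

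## 2. Stationary solutions and the Tikhonov path

Let $C(\omega)$ be the closure of the domain of $A(\omega)$, which is a convex set. A *section* is a measurable map $x$ with $x(\omega)\in C(\omega)$ a.s. The integrable sections form a closed convex subset $\mathcal L$ of $L^1(\Omega;\mathcal H)$. As in [9], well-posedness is a standing hypothesis.

**(W1)** For all $\omega$, $x_0\in C(\omega)$ and $g\in L^1_{\rm loc}([0,\infty);\mathcal H)$, the inclusion $\dot u+A(\theta_t\omega)u\ni g$ has a weak solution with $u(0)=x_0$ and $u(t)\in C(\theta_t\omega)$, and $u(t)$ is measurable in $(\omega,x_0,g)$.

**(W2)** For some initial section, the solution $y$ of (I) has $\mathbb E|y(t)|$ bounded on bounded intervals.

A weak solution is, on each bounded interval, a uniform limit of strong solutions whose right-hand sides converge to $g$ in $L^1$. Both hypotheses hold, after removing an invariant null set, for $A(\omega)=A_0-f(\omega)$ with $A_0$ any maximal monotone operator and $f\in L^1(\Omega;\mathcal H)$; see [7, Théorème 3.4].

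By monotonicity, solutions $u,v$ with right-hand sides $g,h$ satisfy

$$\frac{d}{dt}\,\frac12|u-v|^2\le\langle g-h,u-v\rangle\tag{1}$$

in the sense of distributions. In particular $|u-v|^2$ is continuous and locally of bounded variation, and we read such inequalities as inequalities between measures. By [7, Lemme A.5],

$$|u(t)-v(t)|\le|u(0)-v(0)|+\int_0^t|g-h|.\tag{2}$$

Hence solutions are unique. If $\varepsilon$ is locally bounded and $a(\cdot)$ is a locally integrable path, called the *anchor*, Picard iteration gives a unique solution of

$$-\dot u(t)\in A(\theta_t\omega)u(t)+\varepsilon(t)\big(u(t)-a(t)\big)\tag{D$_a$}$$

from each initial point, depending measurably on the data. A function $a$ on $\Omega$ is identified with the path $a(t)=a(\theta_t\omega)$. Equation (D) is the case $a=0$. Set

$$\Lambda(t)=\int_0^t\varepsilon,\qquad w_t(s)=\varepsilon(s)e^{\Lambda(s)-\Lambda(t)},\qquad M_th=\int_0^tw_t(s)h(s)\,ds,$$

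so that $M_t1=1-e^{-\Lambda(t)}$.

**Lemma 1.** *Solutions $u,v$ with the same $\omega$ and $\varepsilon$, and with anchors $a(\cdot),b(\cdot)$, satisfy*
$$|u(t)-v(t)|\le e^{-\Lambda(t)}|u(0)-v(0)|+M_t|a-b|.$$

**Proof.** By (1), the function $\phi=e^{\Lambda}|u-v|$ satisfies $\frac{d}{dt}\frac12\phi^2\le\varepsilon e^\Lambda|a-b|\,\phi$. Apply [7, Lemme A.5]. $\square$

We shall often use that a solution of (I) solves $(\mathrm D_a)$ with itself as anchor.

For $x\in\mathcal L$ define $U_tx$ by $(U_tx)(\theta_t\omega)=y(t)$, where $y$ solves (I) with $y(0)=x(\omega)$. By (2) and (W2), $(U_t)_{t\ge0}$ is a semigroup on $\mathcal L$, and

$$|U_tx-U_tx'|\circ\theta_t\le|x-x'|\quad\text{a.s.}\tag{3}$$

The precise definition of $S$ is the set of common fixed points of this semigroup. For $x\in S$, we write $x(t)$ for the solution of (I) starting at $x(\omega)$. It is a continuous version of $x(\theta_t\omega)$: by Fubini's theorem, almost surely the two agree for almost all $t$. Passing to functions on $\Omega$ in this way is classical for almost periodic equations [19].

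**Lemma 2.** *Suppose $S\ne\emptyset$. For $x,x'\in S$ the function $|x-x'|$ is a.s. constant. For each $a\in L^1(\Omega;\mathcal H)$ there is a unique $Pa\in S$ such that*

$$\mathbb E\langle a-Pa,x-Pa\rangle\le0\quad\text{for all }x\in S.\tag{4}$$

*Moreover $|Pa-Pb|\le\mathbb E|a-b|$ a.s.*

**Proof.** By (3), $|x-x'|\circ\theta_t\le|x-x'|$. The two sides have the same mean, so they are equal, and they are constant by ergodicity. Then (3) and strict convexity of the norm show that $U_t$ fixes the segment $[x,x']$. Thus $S$ is convex and closed, and all the $L^r$ distances coincide on it.

Fix $z\in S$. The functional
$$x\mapsto\tfrac12\mathbb E|x-z|^2-\mathbb E\langle a-z,x-z\rangle$$
is continuous, bounded below and strongly convex on $S$ for the $L^2$ distance. It therefore has a unique minimizer, which is characterized by (4). Adding the inequalities (4) for $a$ and $b$, we find that the constant $c=|Pa-Pb|$ satisfies $c^2\le\mathbb E\langle a-b,Pa-Pb\rangle\le c\,\mathbb E|a-b|$. $\square$

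We call $x^*=P0$ the stationary solution of *least mean square*. It minimizes over $S$ the quantity $\mathbb E(|x|^2-|z|^2)$, which is always finite. If $S\subset L^2$, it minimizes $\mathbb E|x|^2$.

Now take a constant parameter $\varepsilon\equiv\eta>0$ and an anchor $a\in L^1(\Omega;\mathcal H)$. By Lemma 1 and (W2), $(\mathrm D_a)$ defines a semigroup on $\mathcal L$ that contracts the $L^1$ distance by the factor $e^{-\eta t}$. Let $x_\eta$ be its unique fixed point and $x_\eta(t)$ the corresponding continuous solution. By (2),

$$|U_tx_\eta-x_\eta|\circ\theta_t\le\eta\int_0^t|a-x_\eta|\circ\theta_s\,ds.\tag{5}$$

The next lemma is Browder's theorem [8] in this setting; compare [9, Lemma 4].

**Lemma 3.** *Suppose $S\neq\emptyset$ and $|a-Pa|\le R$ a.s. Then $|x_\eta-Pa|\le R$ a.s., and $\mathbb E|x_\eta-Pa|^2\to0$ as $\eta\to0$.*

**Proof.** Let $p=Pa$. By Lemma 1 the closed set $B=\{x\in\mathcal L:|x-p|\le R\text{ a.s.}\}$ is invariant under both semigroups, so $x_\eta\in B$. Integrate (1) for $x_\eta(\cdot)$ and $p(\cdot)$ over $[0,1]$ and take expectations. By stationarity we get $0\le\mathbb E\langle a-x_\eta,x_\eta-p\rangle$, that is,
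$$\mathbb E|x_\eta-p|^2\le\mathbb E\langle a-p,x_\eta-p\rangle.$$
The set $B-p$ is bounded, closed and convex in $L^2(\Omega;\mathcal H)$. Each $U_t$ is nonexpansive on $B$ for the $L^2$ distance, and $\|U_tx_\eta-x_\eta\|_2\le2R\eta t$ by (5). By the demiclosedness principle [13], every weak cluster point of $x_\eta-p$ as $\eta\to0$ lies in $S-p$. The conclusion follows from (4). $\square$

Whether $S$ is empty can be read from a single trajectory. The proof uses a variant of Edelstein's asymptotic center [10].

**Proposition 4.** *Let $a\in L^1(\Omega;\mathcal H)$, and let $\varepsilon$ be bounded with $\varepsilon(t)\to0$; the case $\varepsilon\equiv0$ is allowed. If $S=\emptyset$, then almost surely every solution of $(\mathrm D_a)$ satisfies $\frac1t\int_0^t|u|\to\infty$.*

**Proof.** Let $z_n$ be the section $x_\eta$ for $\eta=1/n$ and anchor $0$. Take $\omega$ in the set of full measure where the time averages of $|a(t)|$ and of all the $|z_n(t)|$ converge to their expectations. Suppose that some solution $u$ has $\liminf\frac1t\int_0^t|u|=L<\infty$. We show that $S\neq\emptyset$.

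The function $u$ also solves the equation with constant parameter $1/n$ and anchor $b=u+n\varepsilon(a-u)$. Integrating Lemma 1 gives
$$\int_0^t|u-z_n|\le n|u(0)-z_n(0)|+\int_0^t|u|+n\int_0^t\varepsilon\,(|a|+|u|).$$
Divide by $t$ and let $t\to\infty$ along a sequence that realizes $L$. This gives $\mathbb E|z_n|\le2L$ for all $n$. By (5), $\|U_tz_n-z_n\|_1\to0$ for each $t$.

Let $h(v)=(1+|v|^2)^{1/2}$, fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and define on $\mathcal L$
$$F(x)=\sup_{k>0}\ \lim_{n\to\mathcal U}\mathbb E\big[h(x-z_n)\wedge k\big].$$
Then $\mathbb E|x|-2L\le F(x)\le\mathbb E|x|+2L+1$, and $F$ is lower semicontinuous for convergence in probability. By (3), $F(U_tx)\le F(x)$.

For $x,x'\in\mathcal L$ with midpoint $m$, we have
$$h(m-z_n)\wedge k\le\tfrac12\big[h(x-z_n)\wedge2k+h(x'-z_n)\wedge2k\big].$$
Suppose that $\mathbb E|x|,\mathbb E|x'|\le L'$ and $\mathbb P(|x-x'|>\delta)>\delta$. By Markov's inequality there is $r=r(L,L',\delta)$ such that the event
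$$\{|x-x'|>\delta,\quad |x|,|x'|,|z_n|\le r\}$$
has probability at least $\delta/2$. The function $h$ is uniformly convex on bounded sets. So on this event, for $k\ge1+2r$, the preceding inequality has a positive gap depending only on $r$ and $\delta$. Therefore
$$F(m)\le\tfrac12[F(x)+F(x')]-c(L,L',\delta),\qquad c(L,L',\delta)>0.$$

A minimizing sequence for $F$ is thus Cauchy in probability. Its limit is in $\mathcal L$ by Fatou's lemma, and it is the unique minimizer of $F$. Since $F\circ U_t\le F$, it belongs to $S$. $\square$

Conversely, if $S\ne\emptyset$, then (2) and Birkhoff's theorem show that almost surely all solutions of (I) are bounded in time average.

## 3. Tikhonov dynamics for stationary monotone maps

In this section $S\neq\emptyset$, and $\varepsilon$ is right-continuous and locally of bounded variation. Put

$$V(t)=\varepsilon(0)e^{-\Lambda(t)}+\int_{(0,t]}e^{\Lambda(s)-\Lambda(t)}\big(\varepsilon(s)^2ds+|d\varepsilon|(s)\big).$$

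This quantity bounds both $M_t\varepsilon$ and $w_t(0)+\operatorname{Var}_{[0,t]}w_t$.

The autonomous proof in [9] shows that $\dot u\to0$ by comparing $u$ with its time translates. Here the translates solve different equations and $\dot u$ need not vanish. We compare $u$ instead with $x_\eta(\cdot)$ for a *fixed* $\eta$, a device used for a single nonexpansive map in [23]. All the randomness in the resulting estimate is carried by one scalar function.

**Proposition 5.** *Let $a\in L^1(\Omega;\mathcal H)$, $p=Pa$ and $\delta>0$. There are a function $g\ge0$ with $\mathbb Eg\le\delta$, a constant $K$ and a set of full measure, none of which depends on $\varepsilon$, with the following property. For $\omega$ in this set, every solution of $(\mathrm D_a)$ satisfies, for all $t\geq0$,*

$$|u(t)-p(t)|\le e^{-\Lambda(t)}|u(0)-p(0)|+\delta+M_tg+KV(t).\tag{6}$$

**Proof.** We first truncate the anchor. Let $b=a$ where $|a-p|\le R_0$ and $b=p$ elsewhere, with $R_0$ so large that $\mathbb E|a-b|\le\delta/4$. Let $q=Pb$. By Lemma 2, $|p-q|\le\delta/4$, and hence $|b-q|\le R:=R_0+\delta/4$.

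Let $v$ be the solution with parameter $\varepsilon$, anchor $b$ and $v(0)=q(0)$. Lemma 1 gives $|v(t)-q(t)|\le R$ and

$$|u(t)-p(t)|\le e^{-\Lambda(t)}|u(0)-p(0)|+\frac\delta2+M_t|a-b|+|v(t)-q(t)|.\tag{7}$$

By (1),
$$\frac d{dt}|v-q|^2\le2\varepsilon\langle b-v,v-q\rangle\le-\varepsilon|v-q|^2+2\varepsilon\langle b-q,v-q\rangle,$$
so that

$$|v(t)-q(t)|^2\le2M_t\langle b-q,v-q\rangle.\tag{8}$$

Let $x_\eta$ be the stationary regularized solution with anchor $b$, and put $r_\eta=|x_\eta-q|\le R$. The function $\phi=\frac12|v-x_\eta|^2$ takes values in $[0,2R^2]$. By (1),
$$\dot\phi\le\varepsilon\langle b-v,v-x_\eta\rangle-\eta\langle b-x_\eta,v-x_\eta\rangle\le4R^2\varepsilon-\eta\langle b-x_\eta,v-x_\eta\rangle.$$
Expanding around $q$ gives $\langle b-x_\eta,v-x_\eta\rangle\ge\langle b-q,v-q\rangle-2Rr_\eta$. Hence

$$\langle b-q,v-q\rangle\le2Rr_\eta+\frac{4R^2\varepsilon-\dot\phi}{\eta}.\tag{9}$$

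Integration by parts yields
$$-\int_0^tw_t\,d\phi\le w_t(0)\phi(0)+\int_{(0,t]}\phi\,dw_t\le2R^2V(t).$$
Inserting (9) into (8), we obtain
$$|v(t)-q(t)|^2\le4R\,M_tr_\eta+\frac{12R^2}{\eta}V(t).$$

By Lemma 3 we can fix $\eta$ with $2R\,\mathbb Er_\eta\le\delta^2/2$. Now use $|v-q|\le\frac\delta2+\frac1{2\delta}|v-q|^2$ in (7). This gives (6) with
$$g=|a-b|+\frac{2R}{\delta}r_\eta,\qquad K=\frac{6R^2}{\eta\delta}.$$
The null sets discarded concern only the paths of $a,b,p,q$ and $x_\eta$, none of which involves $\varepsilon$. $\square$

It remains to control the scalar terms in (6).

**Lemma 6.** *Suppose $\int_0^\infty\varepsilon=\infty$.*

(i) *If $\varepsilon$ has bounded variation on $[0,\infty)$ and tends to $0$, then $V(t)\to0$.*

(ii) *If $\varepsilon$ is non-increasing and $\kappa=\sup_tt\varepsilon(t)<\infty$, then for locally integrable $h$, $\frac1t\int_0^th\to m\in\mathbb R$ implies $M_th\to m$.*

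**Proof.** (i) We have $M_t\varepsilon\to0$ because $\varepsilon(t)\to0$ and $\Lambda(t)\to\infty$. The integral against the finite measure $|d\varepsilon|$ tends to $0$ by dominated convergence.

(ii) Since $M_t1\to1$, we may take $m=0$. Then $G(s)=\int_0^sh$ is $o(s)$, and
$$M_th=\varepsilon(t)G(t)-\int_{(0,t]}G\,dw_t.$$
The positive part of $dw_t$ is at most $\varepsilon w_t\,ds$, so $\int s\,(dw_t)_+\le\kappa$. Also $\int s\,dw_t=t\varepsilon(t)-M_t1\ge-1$. Therefore $\int s\,|dw_t|\le2\kappa+1$. The variation of $w_t$ on each fixed interval tends to $0$, and it follows that $M_th\to0$. $\square$

We can now prove the main result.

**Theorem 7.** *Assume (W1), (W2) and $S\ne\emptyset$. Let $\varepsilon$ have bounded variation on $[0,\infty)$, with $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon=\infty$. Let $u$ solve $(\mathrm D_a)$ with $a\in L^1(\Omega;\mathcal H)$, and let $p=Pa$, so that $p=x^*$ in the case of (D).*

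(i) *If $u(0)\in\mathcal L$, then $\mathbb E|u(t)-p(t)|\to0$.*

(ii) *If $M_tg\to\mathbb Eg$ a.s. for each $g\in L^1(\Omega;\mathbb R)$, then almost surely $|u(t)-p(t)|\to0$ for every initial point.*

(iii) *The conclusion of (ii) holds whenever $\varepsilon$ is non-increasing and $\sup_tt\varepsilon(t)<\infty$. One exceptional null set serves for all such $\varepsilon$.*

**Proof.** Take expectations in (6). Since $\mathbb EM_tg\le\delta$ and $V(t)\to0$, we get $\limsup\mathbb E|u(t)-p(t)|\le2\delta$, which proves (i).

Let $g_m$ be the function given by Proposition 5 for $\delta=1/m$. If (6) holds at $\omega$ for every $m$, and $M_tg_m\to\mathbb Eg_m$ there, then $\limsup|u(t)-p(t)|\le2/m$ for every $m$. This proves (ii).

For (iii), apply Lemma 6(ii) at the points where Birkhoff's theorem holds for all the $g_m$. $\square$

**Remark.** The hypothesis of (ii) is the case $\mathcal H=\mathbb R$, $A=0$ of its conclusion. So, for a given flow and a given $\varepsilon$ as in the theorem, almost sure convergence holds for all monotone equations and anchors exactly when it holds for $\dot u=\varepsilon(g-u)$. For $\varepsilon(t)=1/(1+t)$ this scalar case is Birkhoff's theorem. When $\Omega$ is a single point, (i) is Theorem 9 of [9].

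**Corollary 8.** *Let $\varepsilon\geq 0$ be non-increasing. The following are equivalent:*

(a) *for every equation (D) satisfying (W1), (W2) and $S\neq\emptyset$, almost surely all solutions satisfy $|u(t)-x^*(t)|\to0$;*

(b) *$\int_0^\infty\varepsilon=\infty$ and $\sup_tt\varepsilon(t)<\infty$.*

**Proof.** Theorem 7 gives (b) $\Rightarrow$ (a). The example $A=0$ shows that the integral must diverge. Section 5.1 shows that $t\varepsilon(t)$ must be bounded. $\square$

For periodic equations both the threshold and the null set disappear.

**Corollary 9.** *Let $\theta_t$ be translation on $\Omega=\mathbb R/\mathbb Z$. Assume (W1), and suppose that (I) has a $1$-periodic solution. If $\varepsilon$ has bounded variation, tends to $0$ and is not integrable, then every solution of (D) approaches in norm the $1$-periodic solution of (I) that minimizes $\int_0^1|y|^2$.*

**Proof.** Here $S$ consists of the $1$-periodic solutions, and (W2) holds. For $g\in L^1(\Omega)$ the primitive of $g-\mathbb Eg$ is bounded, so integration by parts gives $M_t(g-\mathbb Eg)=O(V(t))$. By Proposition 5, convergence holds for all phases outside a null set that does not depend on $\varepsilon$. A shift of the initial time moves any phase out of this set. $\square$

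**Remark.** The proofs use only existence and measurability of solutions, their behavior under time shifts, (W2) and inequality (1). They therefore apply to
$$du+(A_0u+\varepsilon(t)u)\,dt=dW,$$
where $A_0$ is monotone and Lipschitz and $W$ is a two-sided $\mathcal H$-valued Wiener process. This equation is solved pathwise, and the noise cancels in (1). Provided $S\ne\emptyset$, Theorem 7 holds with no decay of the noise.

## 4. Tikhonov dynamics in discrete time

Let $X$ be a separable uniformly smooth Banach space and let $C\subset X$ be closed and convex. The duality map $J$ of $X$ is uniformly continuous on bounded sets, and

$$|x+y|^2\le|x|^2+2\langle y,J(x+y)\rangle.\tag{10}$$

Let $\theta$ be an invertible, measure-preserving, ergodic transformation of $\Omega$. Let $T(\omega):C\to C$ be nonexpansive, with $T(\omega)x$ measurable in $\omega$. Write $T_n=T(\theta^{n-1}\omega)$, and write $a_n=a(\theta^n\omega)$ for a function $a$ on $\Omega$. Given $a,u_0\in L^1(\Omega;C)$, Halpern's iteration is

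$$u_n=\alpha_na_n+(1-\alpha_n)T_nu_{n-1}.\tag{H}$$

We assume throughout this section that

$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{11}$$

Define $U$ by $(Ux)(\theta\omega)=T(\omega)x(\omega)$, and let $S$ be the set of its fixed points in $L^1(\Omega;C)$. The maps $T(\omega)$ need not have a common fixed point.

**Lemma 10.** *Suppose $S\neq\emptyset$. As $\eta\to0$, the solution of $x_\eta=\eta a+(1-\eta)Ux_\eta$ converges in $L^1$ to some $Qa\in S$, and $|Qa-Qb|\le\mathbb E|a-b|$ a.s. If $X$ is a Hilbert space, $Qa$ is the element $Pa$ characterized by (4).*

**Proof.** The map $U$ is nonexpansive on $L^1(\Omega;C)$. So $x_\eta$ exists, is unique, and is a $1$-Lipschitz function of $a$ in $L^1$.

Fix $z\in S$. If $|a-z|\le R$, then $x_\eta$ lies in the $U$-invariant set $B=\{x\in L^1(\Omega;C):|x-z|\le R\}$. This set is a translate of a bounded closed convex subset of $L^2(\Omega;X)$, which is uniformly smooth [17, Theorem 1.e.9]. Reich's theorem [22] states that, for a nonexpansive self-map of such a set, $x_\eta$ converges strongly to a fixed point.

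Anchors with $a-z$ bounded are dense in $L^1(\Omega;C)$. Hence $Qa$ exists for all $a$, and $\mathbb E|Qa-Qb|\le\mathbb E|a-b|$. As in Lemma 2, $|Qa-Qb|$ is constant.

In a Hilbert space Lemma 2 holds with the same proof. If $|a-z|\le R$, the limit is the fixed point in $B$ nearest to $a$ [8]. This point is $Pa$, because $|Pa-z|=|Pa-Pz|\le R$. The general case follows by density. $\square$

**Theorem 11.** *Assume (11) and $S\ne\emptyset$, and let $p=Qa$.*

(i) *$\mathbb E|u_n-p_n|\to0$.*

(ii) *If $(\alpha_n)$ is non-increasing and $\sup n\alpha_n<\infty$, then $|u_n-p_n|\to0$ a.s.*

(iii) *If $1/\alpha_{n+1}\le1+1/\alpha_n$ for all $n$, then $u_n(\theta^{-n}\omega)\to p(\omega)$ in norm a.s.*

**Proof.** Put $\Pi_n=\prod_{j\le n}(1-\alpha_j)$ and $w_{n,k}=\alpha_k\prod_{k<j\le n}(1-\alpha_j)$. Define
$$M_ng=\sum_{k=1}^nw_{n,k}g_k,\qquad V_n=w_{n,1}+\sum_{k<n}|w_{n,k+1}-w_{n,k}|+\sum_{k\le n}w_{n,k}\alpha_k.$$
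We have $\Pi_n+M_n1=1$ and

$$w_{n,k+1}-w_{n,k}=(\alpha_{k+1}-\alpha_k)\prod_{j=k+2}^n(1-\alpha_j)+\alpha_kw_{n,k+1}.\tag{12}$$

As in Lemma 6(i), it follows from (11) that $V_n\to0$.

Given $\delta>0$, define $b$ and $R$ as in Proposition 5, and let $q=Qb$. Let $v_n$ solve (H) with anchor $b$ and $v_0=q_0$. By induction, $|u_n-v_n|\le\Pi_n|u_0-v_0|+M_n|a-b|$, so the analogue of (7) holds. By (10),
$$|v_n-q_n|^2\le(1-\alpha_n)|v_{n-1}-q_{n-1}|^2+2\alpha_n\langle b_n-q_n,J(v_n-q_n)\rangle,$$
and therefore

$$|v_n-q_n|^2\le2\sum_{k\le n}w_{n,k}\langle b_k-q_k,J(v_k-q_k)\rangle.\tag{13}$$

Take $\eta<1/2$ and let $y_k=x_\eta(\theta^k\omega)$, where $x_\eta$ has anchor $b$. The points $b_k,v_k,y_k$ and $T_kv_{k-1}$ lie within $R$ of $q_k$. Put $\Delta=2R$ and $d_k=|y_k-v_k|^2\le\Delta^2$. Then
$$y_k-v_k=(1-\eta)(T_ky_{k-1}-v_k)+\eta(b_k-v_k),\qquad|T_ky_{k-1}-v_k|\le\sqrt{d_{k-1}}+\Delta\alpha_k.$$
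So (10) gives
$$d_k\le(1-\eta)^2(d_{k-1}+3\Delta^2\alpha_k)+2\eta d_k-2\eta\langle b_k-y_k,J(v_k-y_k)\rangle,$$
and hence
$$2\langle b_k-y_k,J(v_k-y_k)\rangle\le\frac{1-2\eta}{\eta}(d_{k-1}-d_k)+\eta\Delta^2+\frac{3\Delta^2\alpha_k}{\eta}.$$

Let $\mu$ be the modulus of continuity of $J$ on the ball of radius $\Delta$, and let $\rho(r)=\Delta(r+\mu(r))$. Replacing $y_k$ by $q_k$ changes the last duality bracket by at most $\rho(|y_k-q_k|)$. Summation by parts in (13) now yields
$$|v_n-q_n|^2\le2M_n\rho(|x_\eta-q|)+\eta\Delta^2+\frac{3\Delta^2}{\eta}V_n.$$
By Lemma 10 and bounded convergence, $\mathbb E\rho(|x_\eta-q|)\to0$. Fixing $\eta$ small and arguing as at the end of Proposition 5, we obtain $g\ge0$ with $\mathbb Eg\le\delta$ and a constant $K$ such that

$$|u_n-p_n|\le\Pi_n|u_0-p_0|+2\delta+M_ng+KV_n\quad\text{for all }n.\tag{14}$$

This holds on a $\theta$-invariant set of full measure. Taking expectations proves (i).

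For (ii), let $\kappa=\sup n\alpha_n$. By (12), $\sum_{k<n}k(w_{n,k+1}-w_{n,k})_+\le\kappa$. Moreover
$$\sum_{k<n}k(w_{n,k+1}-w_{n,k})=n\alpha_n-M_n1\ge-1.$$
As in Lemma 6(ii), Birkhoff's theorem and summation by parts give $M_ng\to\mathbb Eg$ a.s. Now use (14) with $\delta=1/m$, $m\geq1$.

For (iii), evaluate (14) at $\theta^{-n}\omega$. The hypothesis says that $w_{n,k}$ is non-decreasing in $k$. So $(M_ng)(\theta^{-n}\omega)$ is a nonnegative combination, of total weight at most $1$, of the averages $\frac1m\sum_{i<m}g(\theta^{-i}\omega)$. Those with $m\le m_0$ receive total weight at most $m_0\alpha_n$. The upper limit is therefore at most $\mathbb Eg$ a.s. Finally, $\Pi_n\le w_{n,1}/\alpha_1\le1/(n\alpha_1)$, while $|u_0-p|(\theta^{-n}\omega)=o(n)$ a.s. $\square$

**Remark.** For linear contractions, with $u_0=a$ and $\alpha_n=1/(n+1)$, part (iii) is the theorem of Beck and Schwartz [3] in uniformly smooth spaces. Their linear result holds in all reflexive spaces.

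The next application requires no tightness or averagedness hypothesis. We write $W_2$ for the quadratic Wasserstein distance.

**Corollary 12.** *Let $T_n$ be i.i.d. nonexpansive self-maps of a closed convex subset $C$ of a separable Hilbert space. Suppose that the chain $y_n=T_ny_{n-1}$ has an invariant law with finite second moment. Fix points $a,u_0\in C$. Then a unique invariant law $\pi^*$ minimizes $m(\pi)=\int|y-a|^2d\pi(y)$, and under (11) the law of $u_n$ converges to $\pi^*$ in $W_2$.*

**Proof.** Work on the two-sided product space. Let $\pi$ be any invariant law with $m(\pi)<\infty$, and let $y_0$ have law $\pi$ and be independent of the maps.

Since $|T_n\cdots T_1a-y_n|\le|a-y_0|$, the orbit $(U^na)$ is bounded in $L^2(\Omega;C)$. A nonexpansive self-map of a closed convex subset of a Hilbert space that has a bounded orbit has a fixed point [13]. So $\emptyset\neq S\subset L^2$.

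By convexity, $|u_n-p_n|^2\le\Pi_n|u_0-p_0|^2+M_n|a-p|^2$, and the right-hand side is uniformly integrable. Theorem 11(i) thus gives $u_n\circ\theta^{-n}\to p$ in $L^2$. In particular $p$ depends only on $(T_k)_{k\le0}$. Its law $\pi^*$ is therefore invariant, and it is the $W_2$ limit of the laws of $u_n$.

The Hilbert space identity for the squared norm of a convex combination gives
$$|u_n-y_n|^2\le(1-\alpha_n)|u_{n-1}-y_{n-1}|^2+\alpha_n\big(|y_n-a|^2-|u_n-a|^2\big).$$
Taking expectations and iterating, we obtain $W_2(\pi,\pi^*)^2\le m(\pi)-m(\pi^*)$. This proves minimality and uniqueness. $\square$

## 5. Counterexamples

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[1,2]$ and equals $1$ on $[1.1,1.9]$.

### 5.1. A parameter that decreases too slowly

Let $\varepsilon$ be non-increasing with $\sup t\varepsilon(t)=\infty$, which forces $\int_0^\infty\varepsilon=\infty$. We construct a scalar equation with smooth almost periodic forcing for which convergence fails almost surely. The mechanism is the divergence of moving ergodic averages [1,4].

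*The forcing.* For $j\ge3$ choose $t_j\ge4^j$ with $t_j\varepsilon(t_j)\ge4^j$, and put $\ell_j=2^{-j}t_j$. Let $h_j$ be the function of period $t_j/2$ that equals $\chi(t/\ell_j)$ on $[0,t_j/2]$.

Let $\Omega$ be the closure of the diagonal image of $\mathbb R$ in $\prod_j\mathbb R/(t_j/2)\mathbb Z$. With Haar measure, its translation flow is ergodic. Set
$$x(\omega)=\sum_jh_j(\omega_j),\qquad f(\omega)=\sum_jh_j'(\omega_j).$$
Since $\ell_j\geq2^j$, the series for $f$ converges uniformly, together with all its derivatives along the flow. Also $\mathbb Ex\le\sum_{j\ge3}2^{1-j}=1/2$.

*The dynamics.* Let $A(\omega)$ be the constant operator $-f(\omega)$ on $\mathbb R$, so that (D) reads $\dot u+\varepsilon u=f(\theta_t\omega)$. Then $S=x+\mathbb R$ and $x^*=x-\mathbb Ex$. Solving the equation for $u-x$ gives

$$u(t)-x^*(t)=\mathbb Ex-M_tx+o(1).\tag{15}$$

For every $\omega$, the interval $[0,t_j]$ contains an interval of length $0.8\,\ell_j$ on which $x(\theta_t\omega)\ge1$. Its right endpoint $s_j$ tends to infinity, and
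$$M_{s_j}x\ge1-e^{-0.8\,\ell_j\varepsilon(t_j)}\ge1-e^{-0.8\cdot2^j}.$$
Hence $\limsup|u(t)-x^*(t)|\ge1/2$ almost surely.

**Remark.** This operator is a subdifferential, so Corollary 8 is unchanged if one restricts to that class. Nor can bounded variation simply be dropped for subdifferentials, as it can in [9, Theorem 2]. For $x(t)=\cos t$ and $\varepsilon(t)=(1+\cos t)/(1+t)$, the right-hand side of (15) tends to $-1/2$.

### 5.2. An exceptional phase

The null set in Theorem 7(iii) cannot be removed, even for almost periodic linear equations in the plane. As in [9, Section 4.1] we use a rotation. We keep $\varepsilon(t)=1/(1+t)$ and vary the angular speed, in the spirit of Furstenberg's skew products [11].

*The operator.* Let $L_1=1$ and $L_{j+1}=2^{j+10}L_j$. Let $\Gamma_j$ have period $L_{j+1}$ and equal $\pi\chi(t/L_j)$ on $[0,L_{j+1}]$. Put $\Gamma=\sum\Gamma_j$. Then $c=\sum\Gamma_j'$ is almost periodic, and we take its hull as $\Omega$. On $\mathbb C$ consider the monotone operators $u\mapsto-ic(t)(u-1)$. They all vanish at $1$, so $S\neq\emptyset$. Every solution of (I) has $|y(t)-1|$ constant.

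*The dynamics.* The solution of (D) with $u(0)=1$ satisfies
$$|u(t)-1|=\frac1{1+t}\Big|\int_0^te^{-i\Gamma(s)}ds\Big|.$$
Take $t=L_k$ or $t=2L_k$. The functions $\Gamma_j$ with $j>k$ vanish on $[0,t]$. Those with $j<k$ vanish outside a subset of relative measure at most $2^{-10}$. The mean of $e^{-i\Gamma_k}$ over $[0,t]$ equals $1$ for $t=L_k$, and has modulus at most $0.2$ for $t=2L_k$. Therefore
$$\limsup|u(t)-1|\ge1-2^{-9},\qquad\liminf|u(t)-1|\le0.2+2^{-9}.$$
So $u$ is not asymptotic to any solution of (I).

### 5.3. A non-convergent discrete trajectory with independent maps

One might expect independence to allow a weaker condition, such as $\sum\alpha_n^2<\infty$. It does not.

**Proposition 13.** *Let $\alpha_n\in(0,1)$ be non-increasing with $\sup n\alpha_n=\infty$. There are i.i.d. nonexpansive self-maps $T_n$ of a bounded closed convex set $C\subset\ell^2$, all fixing $0$, and a point $a=u_0\in C$, such that almost surely the sequence (H) is not asymptotic to any orbit $y_n=T_ny_{n-1}$.*

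**Proof.** *The maps.* Let $C$ be the nonnegative part of the unit ball of $\ell^2(\{0,1,\dots\})$, and let $a=u_0=e_0$. For a set $\xi$ of indices, define
$$(T^\xi x)(0)=\Big(\sum_{k\in\xi}x(k)^2\Big)^{1/2},\qquad(T^\xi x)(k+1)=x(k)\,\mathbf 1_{k\notin\xi}.$$
This map preserves the norm. It is nonexpansive by the reverse triangle inequality.

*Their law.* Choose integers $n_j$ with $n_j\alpha_{n_j}\ge4^j$, and put $\ell_j=\lceil2^{-j}n_j\rceil$. Let $\tau=\ell_N$, where $\mathbb P(N=j)$ is proportional to $j/n_j$. Then $\tau$ is unbounded and $\mathbb E\tau<\infty$. Let $\xi_n$ be i.i.d. random sets that contain each $k$ independently with probability $\mathbb P(\tau=k+1\mid\tau>k)$. Put $T_n=T^{\xi_n}$.

Define $k_0=0$. Set $k_n=0$ if $k_{n-1}\in\xi_n$, and $k_n=k_{n-1}+1$ otherwise. The gaps between successive zeros of $(k_n)$ are independent copies of $\tau$. Almost surely, for large $j$, the first $\lfloor n_j/(2\mathbb E\tau)\rfloor$ gaps end before time $n_j$. The probability that none of them has length $\ell_j$ is $O(e^{-cj})$ for some $c>0$. By the Borel–Cantelli lemma, almost surely $[0,n_j]$ contains a gap of length $\ell_j$ for all large $j$.

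*The dynamics.* For $x\in C$ we have $(T_nx)(k_n)\ge x(k_{n-1})$, with equality when $k_n\ne0$. So $y_n(k_n)$ is non-decreasing, and hence convergent, for every orbit. It suffices to show that $s_n=u_n(k_n)\in[0,1]$ does not converge. We have

$$s_n\ge(1-\alpha_n)s_{n-1}+\alpha_n\mathbf 1_{k_n=0},\tag{16}$$

with equality when $k_n\neq0$. One step before the end of a gap of length $\ell_j$ in $[0,n_j]$, this gives $s_n\le e^{-(\ell_j-1)\alpha_{n_j}}\le e^{1-2^j}$. Thus $\liminf s_n=0$.

Now divide (16) by $\alpha_n$ and sum by parts. Since $1/\alpha_n$ is non-decreasing,
$$\frac1{n_j}\sum_{n=1}^{n_j}\mathbf 1_{k_n=0}\le\frac1{n_j}\sum_{n=1}^{n_j}s_{n-1}+\frac1{n_j\alpha_{n_j}}.$$
The left-hand side tends to $1/\mathbb E\tau$ almost surely. Hence $\limsup s_n\ge1/\mathbb E\tau>0$. $\square$

The identity map shows that $\sum\alpha_n=\infty$ is also needed. Among non-increasing sequences in $(0,1)$, the almost sure conclusion of Theorem 11(ii) therefore holds for all systems with $S\neq\emptyset$ exactly when $\sum\alpha_n=\infty$ and $\sup n\alpha_n<\infty$. For example, it holds for $\alpha_n=1/(n+1)$ and can fail for $\alpha_n=\log(n+2)/(n+2)$.

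## References

[1] M.A. Akcoglu, A. del Junco, Convergence of averages of point transformations, Proc. Amer. Math. Soc. 49 (1975) 265–266.

[2] H.H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. 202 (1996) 150–159.

[3] A. Beck, J.T. Schwartz, A vector-valued random ergodic theorem, Proc. Amer. Math. Soc. 8 (1957) 1049–1059.

[4] A. Bellow, R. Jones, J. Rosenblatt, Convergence for moving averages, Ergodic Theory Dynam. Systems 10 (1990) 43–62.

[5] P. Bianchi, Ergodic convergence of a stochastic proximal point algorithm, SIAM J. Optim. 26 (2016) 2235–2260.

[6] R.I. Boţ, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852.

[7] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

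[8] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Ration. Mech. Anal. 24 (1967) 82–90.

[9] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008) 3753–3763.

[10] M. Edelstein, The construction of an asymptotic center with a fixed-point property, Bull. Amer. Math. Soc. 78 (1972) 206–208.

[11] H. Furstenberg, Strict ergodicity and transformation of the torus, Amer. J. Math. 83 (1961) 573–601.

[12] J.G. Garrido, P. Pérez-Aros, M. Staudigl, Stochastic differential inclusions driven by maximal monotone operators with empty interiors, arXiv:2602.23145.

[13] K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge Univ. Press, 1990.

[14] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

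[15] N. Hermer, D.R. Luke, A. Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems, J. Convex Anal. 30 (2023).

[16] A. Karlsson, G.A. Margulis, A multiplicative ergodic theorem and nonpositively curved spaces, Comm. Math. Phys. 208 (1999) 107–123.

[17] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

[18] R. Maulen-Soto, J. Fadili, H. Attouch, Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces, arXiv:2403.06708.

[19] A.A. Pankov, Bounded and Almost Periodic Solutions of Nonlinear Operator Differential Equations, Kluwer, Dordrecht, 1990.

[20] N. Pischke, T. Powell, Asymptotic regularity of a generalised stochastic Halpern scheme, arXiv:2411.04845.

[21] S. Reich, Nonlinear evolution equations and nonlinear ergodic theorems, Nonlinear Anal. 1 (1976/77) 319–330.

[22] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

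[23] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997) 3641–3645.

[24] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486–491.
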